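\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Observability from measurable sets]{Observability of Backward Stochastic Heat Equations with Space Dependent Coefficients: Measurable Sets and Integral Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study backward stochastic heat equations on a bounded $C^2$ domain with bounded adapted coefficients that depend on the space variable. The observability inequality is proved for every space-time set of positive measure, provided that the coefficients are space independent outside that set. Without this proviso, we ask which measurable sets $G$ give observability on $E\times G$ for all coefficients and all time sets $E$ of positive measure. Let $e^{-L(r)}$ be the least measure of $G$ in a ball of radius $r$ centered in the closed domain. In dimension one, the necessary and sufficient condition is $\int_0 rL(r)|\log r|^{-2}dr<\infty$. If a small gradient noise is also admitted, it is $\int_0 rL(r)dr<\infty$, in every dimension. The corresponding results on null controllability by one control follow.
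\end{abstract}
\maketitle

\section{Introduction}

The heat equation is observable from every space-time set of positive measure \cite{AEWZ}; see also \cite{PW}. For backward stochastic heat equations, Carleman estimates allow general coefficients but require an additional observation of the martingale term \cite{TZ}. When the noise coefficient does not depend on $x$, the state alone suffices. L\"u \cite{Lu} proved this for open regions, and Yang and Zhong \cite[Theorem 1.1]{YZ} for products $E\times G$ of measurable sets.

L\"u and Zhang \cite[Section 12.2]{LZ} conjectured that, for open regions, all bounded adapted coefficients can be allowed. On the torus, analytic coefficients have been treated by L\"u and Wang \cite{LW}, and by Liu and Wu \cite{LiuWu} for measurable space-time sets. Other noises with restricted coupling of Fourier modes are considered in \cite{HP}. However, Huang and Liu \cite{HL} disproved the conjecture by means of a smooth coefficient supported away from the observation region. Thus rough coefficients require a condition on their location or on the region.

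This paper gives results of both kinds. We first extend the theorem of Yang and Zhong to coefficients that are arbitrary on the observation set. We then put no restriction on the location and give integral tests that decide, for each measurable $G$, whether the conclusion of that theorem survives.

We use the following notation. Let $T>0$, and let $D\subset\R^d$ be a bounded domain with $C^2$ boundary. Let $w$ be a scalar Wiener process on $(\Omega,\cF,\bP)$, with augmented natural filtration $\{\cF_t\}$. ``Adapted'' means progressively measurable. The norm and inner product of $L^2(D)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For a random variable $v$ we put
\[
\ms{v}=(\E|v|^2)^{1/2}.
\]
Let $a,b$ be real and $\sigma$ be $\R^d$-valued adapted functions of $(t,x,\omega)$, with $|a|,|b|\le M$ and $|\sigma|\le1$. Under the zero Dirichlet condition, consider
\begin{equation}\label{eq:adj}
dz=-\big(\Delta z+\dv(\sigma Z)+aZ+bz\big)dt+Z\,dw(t),\qquad z(T)=\eta .
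\end{equation}
For $\eta\in L^2(\Omega,\cF_T,\bP;L^2(D))$ there is a unique solution with $z\in L^2_\cF(\Omega;C([0,T];L^2(D)))\cap L^2_\cF(0,T;H^1_0(D))$ and $Z\in L^2_\cF(0,T;L^2(D))$; see \cite{DT}. Given a measurable $\cG\subset[0,T]\times D$, the observability inequality is
\begin{equation}\label{eq:obs}
\|z(0)\|\le C\int_{\cG}\ms{z(t,x)}\,dx\,dt\qquad\text{for all }\eta .
\end{equation}

\begin{theorem}\label{thm:A}
Let $|\cG|>0$ and $\sigma=0$. Suppose that $a=a_0(t,\omega)$ and $b=b_0(t,\omega)$ for $(t,x)\notin\cG$, where $a_0,b_0$ are adapted and bounded by $M$. Then \eqref{eq:obs} holds with $C=C(D,T,M,|\cG|)$.
\end{theorem}

Taking $\cG=E\times G$, $a=a_0$, $b=0$ and using the Cauchy--Schwarz inequality in $x$, we recover \cite[Theorem 1.1]{YZ}.

For a measurable $G\subset D$, define
\[
\gamma(r)=\min_{x\in\overline D}|G\cap B(x,r)|,\qquad L(r)=\log\frac1{\gamma(r)},
\]
where $L=\infty$ is allowed. We write $\int_0$ for an integral near $r=0$.

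\begin{theorem}\label{thm:B}
Let $d\ge1$. There is $\e_0=\e_0(D)\in(0,1]$ with the following property. Inequality \eqref{eq:obs} holds on $\cG=E\times G$ for every $E\subset[0,T]$ of positive measure, all bounded adapted $a,b$, and all adapted $\sigma$ with $|\sigma|\le\e_0$, if and only if
\begin{equation}\label{eq:testB}
\int_0 rL(r)\,dr<\infty .
\end{equation}
\end{theorem}

Without gradient noise, the test on an interval is different.

\begin{theorem}\label{thm:C}
Let $d=1$ and $\sigma=0$. Inequality \eqref{eq:obs} holds on $\cG=E\times G$ for every $E\subset[0,T]$ of positive measure and all bounded adapted $a,b$, if and only if
\begin{equation}\label{eq:testC}
\int_0\frac{rL(r)}{\log^2r}\,dr<\infty .
\end{equation}
\end{theorem}

In both theorems the constant depends on the coefficients only through $M$. Their counterpart for the forward Dirichlet problem
\begin{equation}\label{eq:fwd}
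dy=(\Delta y+by+\chi_\cG u)dt+(ay-\sigma\cdot\nabla y)dw(t),\qquad y(0)=y_0\in L^2(D),
\end{equation}
is as follows.

\begin{theorem}\label{thm:D}
Whenever \eqref{eq:obs} holds, every $y_0$ is driven to $y(T)=0$ by an adapted control with $\ms{u(t,x)}\le C\|y_0\|$ a.e. If $G$ fails the test of Theorem \ref{thm:B} or \ref{thm:C}, then for some $E$ and some coefficients admitted in that theorem, there is a $y_0$ that no square integrable adapted control on $E\times G$ drives to zero.
\end{theorem}

\begin{remark}
Fix $\alpha>0$ and a large $k_0$. At the center of each dyadic cube of side $2^{-k}$, $k\ge k_0$, place a cube of volume $\exp(-2^{k\alpha})$. The part $G$ of their union lying in $D$ has $L(r)\asymp r^{-\alpha}$. For $d=1$ and $\alpha=2$, it satisfies \eqref{eq:testC} but not \eqref{eq:testB}.
\end{remark}

\begin{remark}
For $d\ge2$ and $\sigma=0$ we prove only that \eqref{eq:testB} is sufficient and \eqref{eq:testC} is necessary. Our counterexamples use random coefficients and a closed set $E$ of nearly full measure. We do not claim necessity for $E=[0,T]$ alone.
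\end{remark}

Section \ref{sec:pos} contains the observability inequalities and the duality argument. Section \ref{sec:neg} proves that the tests are necessary. The classical estimates that we use are collected in the Appendix.

\section{Observability Inequalities and Null Controllability}\label{sec:pos}

Let $S(t)$ be the Dirichlet heat semigroup, and let $\cO$ be the integral in \eqref{eq:obs}. We write $J=[t_0,t_1]\subset[0,T]$, $h=t_1-t_0$ and $\E_t=\E[\,\cdot\,|\cF_t]$. For random fields, set
\[
\|v\|_p=\|\ms v\|_{L^p(D)},\qquad \ms v_J=\Big(\int_J\ms{v(t)}^2dt\Big)^{1/2},\qquad \|v\|_{p,J}=\|\ms v_J\|_{L^p(D)} .
\]
It\^o's formula gives
\begin{equation}\label{eq:energy}
\sup_{t\in J}\|z(t)\|_2+\|Z\|_{2,J}\le C(M,T)\|z(t_1)\|_2 .
\end{equation}
If $dy=(\Delta y+by+f)dt+(ay-\sigma\cdot\nabla y+g)dw$ on $J$, it also gives
\begin{equation}\label{eq:dual}
\E(y(t_1),z(t_1))=\E(y(t_0),z(t_0))+\E\int_J\big[(f,z)+(g,Z)\big]dt .
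\end{equation}

All three sufficiency proofs end with the following form of the Lebeau--Robbiano iteration \cite{LR}. Similar series occur in criteria for extinction in finite time \cite{BHV}.

\begin{lemma}\label{lem:iter}
Let $E_0\subset[0,T]$ be compact and $n:E_0\to[0,\infty)$ be bounded. Let $h_k>0$, $\mu_k\ge1$ and $\Lambda_k\ge0$ satisfy
\begin{equation}\label{eq:series}
\sum_{k\ge k_0}h_k\big(2+\Lambda_{k+1}/\mu_k\big)<|E_0| .
\end{equation}
Suppose that $n(t)\le e^{-\mu_k}n(t')+e^{\Lambda_k}\cO$ whenever $k\ge k_0$, $t,t'\in E_0$ and $t'\ge t+h_k$. Then $n(\min E_0)\le4e^{\Lambda_{k_0}}\cO$.
\end{lemma}

\begin{proof}
A step of type $k$ leads from $t$ to the first point of $E_0$ in $[t+h_k,\infty)$. Start at $\min E_0$ and make $\lceil\Lambda_{k+1}/\mu_k\rceil+1$ steps of type $k$, successively for $k=k_0,k_0+1,\dots$. Each such step passes over a part of $E_0$ of measure at most $h_k$, so all the steps are possible by \eqref{eq:series}. Let $s_k$ be the point where the steps of type $k$ begin. Then
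\[
n(s_k)\le e^{-\Lambda_{k+1}-1}n(s_{k+1})+2e^{\Lambda_k}\cO .
\]
The bounded sequence $x_k=e^{-\Lambda_k}n(s_k)$ therefore satisfies $x_k\le e^{-1}x_{k+1}+2\cO$. Hence $x_{k_0}\le4\cO$.
\end{proof}

\subsection{Coefficients that are arbitrary on the observation set}

Here $\sigma=0$ and $h\le1$. Put $t_2=t_0+h/2$ and $J'=[t_0,t_2]$. We have
\[
z(t)=\E_t\Big[S(t_1-t)z(t_1)+\int_t^{t_1}S(s-t)(aZ+bz)(s)\,ds\Big].
\]
Apply the deterministic smoothing and $L^2$ maximal regularity estimates inside the conditional expectation. With \eqref{eq:energy}, they yield
\begin{equation}\label{eq:reg}
\|\nabla z(t_0)\|_2+\|\Delta z\|_{2,J'}\le Ch^{-1/2}\|z(t_1)\|_2 .
\end{equation}
We first recover $Z$ on $\cG$ from $z$ on the same set.

\begin{lemma}\label{lem:Z}
If $h/(2\ell)$ is a positive integer, then
\[
\int_{\cG\cap(J'\times D)}\ms Z\,dx\,dt\le C\sqrt\ell\,\|z(t_1)\|_2+\ell^{-3/2}\cO .
\]
\end{lemma}

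\begin{proof}
Let $g=\Delta z+aZ+bz$. By the stochastic Fubini theorem and the It\^o isometry, at almost every $x$ we have
\begin{equation}\label{eq:iso}
\ms Z_{[s,s']}\le\ms{z(s)}+\ms{z(s')}+\int_s^{s'}\ms g\,dt
\end{equation}
for almost all $s<s'$ in $J'$. Fix such an $x$ and divide $J'$ into intervals $I$ of length $\ell$. For $\Sigma=\{t\in I:(t,x)\in\cG\}$ we claim that
\[
\int_\Sigma\ms Z\,dt\le\sqrt2\,\ell\,\ms Z_I+\ell^{-3/2}\int_\Sigma\ms z\,dt+\sqrt\ell\int_I\ms g\,dt .
\]
If $|\Sigma|\le2\ell^2$, the first term suffices. Otherwise let $\Sigma_-$ and $\Sigma_+$ be the first and last parts of $\Sigma$ of measure $\ell^2$. The first term bounds their contribution. The rest of $\Sigma$ contributes at most $\sqrt\ell\,\ms Z_{[s,s']}$ for all $(s,s')\in\Sigma_-\times\Sigma_+$, and averaging \eqref{eq:iso} over these pairs proves the claim.

There are at most $1/\ell$ intervals, so $\sum_I\ell\ms Z_I\le\sqrt\ell\,\ms Z_{J'}$. Now sum over $I$, integrate in $x$, and use \eqref{eq:energy} and \eqref{eq:reg}.
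\end{proof}

Let $G_t$ be the sections of $\cG$, and in this subsection let $E=\{t:|G_t|\ge|\cG|/(2T)\}$. Then $|E|\ge|\cG|/(2|D|)$. The constants below depend only on $D,T,M,|\cG|$.

\begin{proposition}\label{prop:A}
Under the assumptions of Theorem \ref{thm:A}, if $h$ is small and $|E\cap[t_0,t_0+h/4]|\ge h^2$, then
\[
\|z(t_0)\|_2\le Ch^{-1/2}e^{-2/h}\|z(t_1)\|_2+e^{C/h}\cO .
\]
\end{proposition}

\begin{proof}
Let $dY=Y(b_0dt+a_0dw)$ with $Y(t_0)=1$. Since $\E_{t_0}Y(t)^2\le C$, we have $\ms{\E_{t_0}[Y(t)\xi]}\le C\ms\xi$ for every $\xi\in L^2(\Omega)$. By It\^o's formula, $\bar z(t)=\E_{t_0}[Y(t)z(t)]$ satisfies $\bar z(t_0)=z(t_0)$ and
\[
\partial_t\bar z+\Delta\bar z=-\E_{t_0}\big[Y\big((a-a_0)Z+(b-b_0)z\big)\big].
\]
The right side vanishes outside $\cG$. Put $v(t)=S(t_2-t)\bar z(t_2)$. As $S(t)$ is a contraction for $\|\cdot\|_1$, Lemma \ref{lem:Z} gives
\[
P:=\sup_{t\in J'}\|\bar z(t)-v(t)\|_1\le C\sqrt\ell\,\|z(t_1)\|_2+C\ell^{-3/2}\cO .
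\]
Choose $t\in E\cap[t_0,t_0+h/4]$ with $\int_{G_t}\ms{z(t)}dx\le h^{-2}\cO$. The spectral inequality \eqref{eq:spec} and Minkowski's inequality give
\[
\|v(t_0)\|_2\le\|v(t)\|_2\le Ce^{N\sqrt\lambda}\Big(\int_{G_t}\ms{v(t)}dx+\|v(t)-\cE_\lambda v(t)\|_2\Big).
\]
Consequently,
\[
\|z(t_0)\|_1\le Ce^{N\sqrt\lambda}\big(h^{-2}\cO+P+e^{-\lambda h/4}\|z(t_1)\|_2\big).
\]
Take $\sqrt\lambda=K/h$, where $K>0$ solves $K^2/4-NK=d+2$. Take an admissible $\ell$ between $\frac12e^{-\lambda h/2}$ and $e^{-\lambda h/2}$. Then
\[
\|z(t_0)\|_1\le Ce^{-(d+2)/h}\|z(t_1)\|_2+e^{C/h}\cO .
\]
Finally, comparing $z(t_0)$ with $S(s)z(t_0)$ gives
\[
\|z(t_0)\|_2\le s^{-d/4}\|z(t_0)\|_1+\sqrt s\,\|\nabla z(t_0)\|_2 .
\]
We conclude by taking $s=e^{-4/h}$ and using \eqref{eq:reg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Let $h_k=2^{-k}$. Within any interval of length $h_k/4$, the points $t\in E$ with $|E\cap[t,t+h_k/4]|<h_k^2$ form a set of measure at most $h_k^2$. Their total measure is thus at most $(4T+1)h_k$. For large $k_0$ we can therefore find a compact $E_0\subset E$, with $|E_0|\ge|E|/2$, that contains no such point for any $k\ge k_0$.

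By Proposition \ref{prop:A} and \eqref{eq:energy}, Lemma \ref{lem:iter} applies to $n(t)=\|z(t)\|_2$ with $\mu_k=2^k$, $\Lambda_k=C2^k$ and $k_0=k_0(D,T,M,|\cG|)$. Since $\|z(0)\|\le Cn(\min E_0)$, we obtain \eqref{eq:obs}.
\end{proof}

\subsection{Arbitrary coefficients and gradient noise}

In this subsection and the next, $\cG=E\times G$. For $t\in J$ we write $\E_{t_0}z(t)=v(t)+R(t)$, where
\begin{equation}\label{eq:split}
\begin{aligned}
v(t)&=S(t_1-t)\E_{t_0}z(t_1),\\
R(t)&=\int_t^{t_1}S(s-t)\E_{t_0}\big[\dv(\sigma Z)+aZ+bz\big](s)\,ds .
\end{aligned}
\end{equation}
As $G$ may be extremely thin, we need to bound $R$ pointwise in $x$. We use mixed norms with the time integral inside, as in \cite{NVW}. Let $p=2d$, and let $q\in(1,2]$ be the conjugate exponent. In the next two results, $C,C_1,C_2$ depend only on $D$.

\begin{lemma}\label{lem:Lp}
If $|\sigma|\le\e_1(D)$ and $h\le h_0(D,M)$, then, with some $C_1\ge1$,
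\[
\|z(t_0)\|_p+h^{-1/2}\|z\|_{p,J}+\|Z\|_{p,J}\le C_1\|z(t_1)\|_p .
\]
\end{lemma}

\begin{proof}
Let $dy=(\Delta y+f)dt+g\,dw$ on $J$, with square integrable adapted data and $h\le1$. We claim that
\begin{multline}\label{eq:Lq}
\|y(t_1)\|_q+h^{-1/2}\|y\|_{q,J}+\|\nabla y\|_{q,J}\\
\le C\big(\|y(t_0)\|_q+h^{1/2}\|f\|_{q,J}+\|g\|_{q,J}\big).
\end{multline}
With $\cM$ the maximal operator, Duhamel's formula and the It\^o isometry give
\[
\ms{y(t)}^2\le C\big(\cM\ms{y(t_0)}\big)^2+C\int_J\Big[h\big(\cM\ms{f(s)}\big)^2+\big(\cM\ms{g(s)}\big)^2\Big]ds .
\]
So \eqref{eq:FS} bounds the first two terms of \eqref{eq:Lq}. In the same way, with $\Gamma_s$ as in \eqref{eq:gauss},
\[
\ms{\nabla y}_J\le C\Big(\int_0^\infty\big[\ms{\nabla S(s)y(t_0)}^2+\ms{\nabla S(s)g}_J^2\big]ds\Big)^{1/2}+C\int_0^h\frac{\Gamma_s*\ms f_J}{\sqrt s}\,ds .
\]
Use \eqref{eq:LP}, with values in $L^2(\Omega)$ and in $L^2(J\times\Omega)$, for the first term, and Young's inequality for the second. This proves \eqref{eq:Lq}.

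Now let $y$ be as in \eqref{eq:dual}. Apply \eqref{eq:Lq} with the sources $by+f$ and $ay-\sigma\cdot\nabla y+g$. All the norms are finite because $q\le2$. If $C(Mh+M\sqrt h+\e_1)\le1/2$, the added terms are absorbed, and \eqref{eq:Lq} holds for this $y$ with constant $2C$.

The lemma now follows from \eqref{eq:dual} by duality. It suffices to take for $y(t_0),f,g$ the fields $z(t_0),z,Z$ multiplied by bounded deterministic functions of $x$, and these data are adapted.
\end{proof}

\begin{proposition}\label{prop:B}
Let $|\sigma|\le\e_0\le\min\{\e_1,1\}$. If $h$ is small, depending on $D,M,\e_0$, and $|J\setminus E|\le h/4$, then
\[
\|z(t_0)\|_p\le C_2\e_0\|z(t_1)\|_p+\frac{C\cO}{h\,\gamma(\e_0\sqrt h)} .
\]
\end{proposition}

\begin{proof}
Put $\phi=\ms{\sigma Z}_J+\sqrt h\,\ms{aZ+bz}_J$. Lemma \ref{lem:Lp} gives $\|\phi\|_p\le2C_1\e_0\|z(t_1)\|_p$ for small $h$. By duality and \eqref{eq:Lq} with $f=g=0$,
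\begin{equation}\label{eq:R0}
\|R(t_0)\|_p\le C\|\phi\|_p .
\end{equation}
Let $r=\e_0\sqrt h$ and $|x-x'|\le r$. For $s\le h$, Jensen's inequality and $p=2d$ give
\[
\Gamma_s*\phi(x')\le C(h/s)^{1/4}(\Gamma_{2h}*\phi^p)^{1/p}(x).
\]
Hence \eqref{eq:split} and \eqref{eq:gauss} yield
\[
\ms R_J(x')\le C\int_0^hs^{-1/2}\Gamma_s*\phi(x')\,ds\le C\sqrt h\,(\Gamma_{2h}*\phi^p)^{1/p}(x).
\]
The set $E'=E\cap[t_0+h/4,t_0+3h/4]$ has measure at least $h/4$. For $t\in E'$, extend $v(t)$ by zero outside $D$. The gradient bound in \eqref{eq:gauss} gives
\[
\ms{v(t,x)-v(t,x')}\le C\e_0\,\Gamma_{2h}*\ms{z(t_1)}(x).
\]
Let $V(x)$ be the mean of $\ms{v(t,x)}$ over $t\in E'$. Use $\ms v\le\ms z+\ms R$ at $(t,x')$ and average over $E'\times(G\cap B(x,r))$. This gives
\[
V\le\frac{4\cO}{h\gamma(r)}+C(\Gamma_{2h}*\phi^p)^{1/p}+C\e_0\,\Gamma_{2h}*\ms{z(t_1)}\qquad\text{in }D.
\]
Averaging the identity $v(t_0)=S(t-t_0)v(t)$ over $E'$ shows that $\ms{v(t_0)}\le C\Gamma_h*V$. Take $L^p$ norms and add \eqref{eq:R0}.
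\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:B}]
Fix $\e_0\le\min\{\e_1,1\}$ with $C_1C_2\e_0\le e^{-1}$. By density we may assume $\|\eta\|_p<\infty$. Then $n(t)=\|z(t)\|_p$ is bounded, by Lemma \ref{lem:Lp}. The theorems of Lebesgue and Egorov give a compact $E_0\subset E$, of positive measure and diameter at most $h_0$, such that
\begin{equation}\label{eq:dens}
\sup_{t\in E_0}|[t,t+h]\setminus E|\le h/4\qquad\text{for all small }h .
\end{equation}
By Proposition \ref{prop:B} and Lemma \ref{lem:Lp}, the recursive inequality of Lemma \ref{lem:iter} holds for large $k$ with
\[
h_k=4^{-k},\qquad\mu_k=1,\qquad\Lambda_k=Ck+L(\e_02^{-k}).
\]
Since $L$ is monotone, \eqref{eq:testB} implies $\sum h_k\Lambda_{k+1}<\infty$. Thus \eqref{eq:series} holds for large $k_0$. Lemma \ref{lem:iter} and \eqref{eq:energy} give \eqref{eq:obs}.
\end{proof}

\subsection{The one dimensional equation}

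When $d=1$, two nearby points of $G$ nearly determine the Cauchy data of $v$. This gives a contraction by a power of $h$, which accounts for the logarithm in \eqref{eq:testC}.

Let $\sigma=0$ and $n(t)=\|z(t)\|_\infty$. The heat kernel and its $x$-derivative have $L^2(D)$ norms at most $Cs^{-1/4}$ and $Cs^{-3/4}$. So \eqref{eq:split} and \eqref{eq:energy} give, for every $J$,
\begin{equation}\label{eq:R1}
\sup_{t\in J}\|R(t)\|_\infty+h^{-1/2}\int_J\|R_x(t)\|_\infty dt\le Ch^{1/4}n(t_1).
\end{equation}
In particular, $n(t)\le Cn(t')$ for $t\le t'$.

\begin{proposition}\label{prop:C}
Let $\mu=\frac\vartheta{20}\log\frac1h$, with $\vartheta$ from \eqref{eq:small}, and let $r=\sqrt{\mu h}$. If $h$ is small and $|J\setminus E|\le h/4$, then
\[
n(t_0)\le Ce^{-2\mu}\tilde n,\qquad\text{where }\ \tilde n=n(t_1)+h^{-4}\gamma(r)^{-2}\cO .
\]
\end{proposition}

\begin{proof}
Fix $x\in D$. Some interval $I\subset B(x,r)\cap D$ of length at most $h$ satisfies $m:=|G\cap I|\ge h\gamma(r)$. Let $E'=E\cap[t_0,t_0+h/2]$, so that $|E'|\ge h/4$. By Chebyshev's inequality there are $x_1,x_2\in G\cap I$ with
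\[
x_2-x_1\ge\frac m4,\qquad\int_{E'}\ms{(v+R)(t,x_i)}\,dt\le\frac{2\cO}m\quad(i=1,2).
\]
For $t\in E'$ we have $\|v_{xx}(t)\|_\infty\le Cn(t_1)/h$. Comparing $v_x$ with a difference quotient, we obtain
\[
\ms{v_x(t,x_1)}\le\frac4m\sum_{i=1}^2\ms{(v+R)(t,x_i)}+\|R_x(t)\|_\infty+Cn(t_1).
\]
By \eqref{eq:R1}, the pair $\Phi(t)=(v(t,x_1),\sqrt h\,v_x(t,x_1))$ therefore satisfies
\[
\frac1h\int_{E'}\ms{\Phi(t)}\,dt\le Ch^{1/4}\tilde n .
\]

The function $v(t)$ is the convolution of the Gauss kernel with the odd periodic extension of $\E_{t_0}z(t_1)$. Hence it is entire in $x$ and holomorphic in the complex disc $|t-t_0|<3h/4$, where $\ms\Phi\le C\tilde n$. Apply \eqref{eq:small} to the scalar products of $\Phi$ with unit vectors. It gives $\ms\Phi\le Ch^{\vartheta/4}\tilde n=Ce^{-5\mu}\tilde n$ for $|t-t_0|\le h/2$. By Cauchy's estimate,
\[
\ms{\Phi^{(j)}(t_0)}\le Cj!\,(2/h)^je^{-5\mu}\tilde n .
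\]
Expand $v(t_0,\cdot)$ at $x_1$, using $\partial_x^{2j}v=(-\partial_t)^jv$ and $j!/(2j)!\le1/j!$. We find
\[
\ms{v(t_0,x)}\le C(1+\sqrt\mu)\sum_{j\ge0}\frac{(2\mu)^j}{j!}\,e^{-5\mu}\tilde n\le Ce^{-2\mu}\tilde n .
\]
By \eqref{eq:R1}, $R(t_0)$ obeys the same bound.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:C}]
By density assume $\|\eta\|_\infty<\infty$, and take $E_0$ as in \eqref{eq:dens}. Let $h_k=4^{-k}$, with $\mu_k\asymp k$ and $r_k$ as in Proposition \ref{prop:C}. For large $k$, the recursive inequality of Lemma \ref{lem:iter} holds with $\Lambda_k=Ck+2L(r_k)$. We have $r_{k+1}/r_k\to1/2$ and
\[
h_k/\mu_k=r_k^2/\mu_k^2\asymp r_k^2/\log^2r_k .
\]
So \eqref{eq:testC} implies \eqref{eq:series} for large $k_0$, and \eqref{eq:obs} follows as before.
\end{proof}

\subsection{Null controllability}

\begin{proof}[Proof of Theorem \ref{thm:D}]
By \eqref{eq:obs}, the functional $z|_\cG\mapsto-(y_0,z(0))$ has norm at most $C\|y_0\|$ on a subspace of $L^1(\cG;L^2(\Omega,\cF_T,\bP))$. The Hahn--Banach theorem represents it by some $u$ with $\ms{u(t,x)}\le C\|y_0\|$. Replacing $u(t,x)$ by an adapted version of $\E_tu(t,x)$ preserves both properties. Then \eqref{eq:dual} gives $\E(y(T),\eta)=0$ for every $\eta$.

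For the second assertion, take the solutions $z_n$ of Proposition \ref{prop:neg} below. By the uniform boundedness principle, $(y_0,z_n(0))$ is unbounded for some $y_0$. By \eqref{eq:dual}, a square integrable null control would make it bounded.
\end{proof}

\section{Necessity of the Integral Tests}\label{sec:neg}

\subsection{Formulation}

The following result, valid in every dimension, completes the proofs of Theorems \ref{thm:B} and \ref{thm:C}.

\begin{proposition}\label{prop:neg}
Let $0<\e<\min\{1,T\}$, and suppose that \eqref{eq:testB} fails. There are a closed $E\subset[0,T]$ with $|E|\ge T-\e$, adapted coefficients with $|a|,|\sigma|\le\e$ and $b=0$, and solutions $z_n$ of \eqref{eq:adj} such that
\[
\|z_n(0)\|\to\infty,\qquad\E\int_{E\times G}z_n^2\,dx\,dt\le1 .
\]
If \eqref{eq:testC} fails, one can take $\sigma=0$.
\end{proposition}

During $E$, the solutions stay in balls that contain very little of $G$. They pass from one ball to the next during the gaps of $E$. As in \cite{HL}, Brownian increments keep an adjoint solution concentrated at the price of a growing variance. To reach the exact tests we need compact support and a precise rate of growth.

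\subsection{Solutions confined to a ball}

Here the constants depend only on $d$, and $\mu\ge\mu_0(d)$ is large. Let $B=B(0,1)$ and $\rho(x)=1-|x|^2$. Define
\[
H(t,x)=\exp\big(\mu^2t-\mu/\rho(x)\big)\quad\text{for }x\in B,\qquad H=0\quad\text{otherwise}.
\]

\begin{lemma}\label{lem:cell}
Let $t_0\ge0$, $\xi\in B$, $\varrho=\rho(\xi)$ and $m=\mu/\varrho$. There is a smooth $\psi\ge0$ on $[t_0,\infty)\times\R^d$, supported in $[t_0,t_0+\varrho^2/m]\times\overline{B(\xi,\varrho/8)}$, such that
\begin{gather*}
\psi\ge H\quad\text{on }[t_0,t_0+\varrho^2/m^2]\times B(\xi,\varrho/m),\\
\psi+|\nabla\psi|+|\nabla^2\psi|\le Cm^4H,\qquad|\psi_t+\Delta\psi|\le Cm^3e^{-cm}H .
\end{gather*}
\end{lemma}

\begin{proof}
Write $t=t_0+\varrho^2s/m$, $x=\xi+\varrho y$ and $\beta=-2\xi$. For $|y|\le1/8$ we have $|\rho(x)-\varrho|\le\varrho/2$. Taylor's formula then gives
\[
\Big|\log\frac{H(t,x)}{H(t_0,\xi)}-m(\varrho^4s+\beta\cdot y)\Big|\le C_0m|y|^2 .
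\]
Let $s_0=1/(32(C_0+1))$. For $0\le s\le s_0/2$, set
\[
\Psi=H(t_0,\xi)\Big(1-\frac s{s_0}\Big)^{-d/2}\exp\Big(m\Big[\beta\cdot y-|\beta|^2s-\frac{|y-2s\beta|^2}{4(s_0-s)}\Big]\Big).
\]
Then $m\Psi_s+\Delta_y\Psi=0$, that is, $\Psi_t+\Delta_x\Psi=0$. Observe that
\[
\varrho^4+|\beta|^2=\varrho^4+4(1-\varrho)\ge1,\qquad|y|^2\le2|y-2s\beta|^2+32s^2 .
\]
By the choice of $s_0$, it follows that for $|y|\le1/8$,
\[
\Psi\le2^{d/2}e^{-m(s/2+|y|^2)}H .
\]
Moreover, $\Psi\ge H/C'$ when $s,|y|\le1/m$.

Take a smooth cutoff $0\le\chi(s,y)\le1$ that equals one for $s\le s_0/4$, $|y|\le1/16$, and vanishes if $s\ge s_0/2$ or $|y|\ge1/8$. Put $\psi=C'\chi\Psi$. The estimates follow because $|\nabla_y^j\Psi|\le Cm^j\Psi$ for $j\le2$, $1/\varrho\le m$, and $s/2+|y|^2\ge c$ wherever a derivative of $\chi$ is nonzero.
\end{proof}

\begin{lemma}\label{lem:ball}
There are $c_1=c_1(d)>0$ and $0\le\phi\in C_c^\infty(B)$, with $\int\phi\ge e^{-3\mu}$, having the following property. For every $\theta>0$ there are adapted fields $z,Z,f$, vanishing outside $B$, with
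\[
dz=(-\Delta z+f)dt+Z\,dw,\qquad z(0)=\phi .
\]
They are square integrable in $(t,\omega)$, with values in $H^2(\R^d)$ for $z$ and in $L^2(\R^d)$ for $Z,f$, and they satisfy:
\begin{itemize}
\item[(a)] $\ms{z(t,x)}\le e^{\mu^2t}$ and $\ms{\sup_x|f(t,x)|}\le e^{\mu^2t}$;
\item[(b)] $Z=0$ for $t>\theta$, and $z=f=0$ for $t>\theta+1$;
\item[(c)] $|f|\le e^{-c_1\mu}Z$ for $t<\theta$.
\end{itemize}
The same statement holds with {\rm(c)} replaced by
\begin{itemize}
\item[(c$'$)] for $t<\theta$, $f=\dv F$ with $F$ adapted and $|F|\le e^{-c_1\mu}Z$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a covering.} In each shell $\{2^{-j-1}<\rho\le2^{-j}\}$, $j\ge0$, choose a maximal $4^{-j-1}/\mu$-separated set. It has at most $C(4^j\mu)^d$ points. List all these points as $\xi_i$, arranging that $\xi_0=0$. Put $\varrho_i=\rho(\xi_i)$ and $m_i=\mu/\varrho_i$. The balls $B(\xi_i,\varrho_i/m_i)$ cover $B$.

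Consider the indices $\nu=(i,l)$, $l=0,1,\dots$, with $t_\nu:=l\varrho_i^2/m_i^2<\theta$. Let $\psi_\nu$ be the function of Lemma \ref{lem:cell} at $(t_\nu,\xi_i)$, extended by zero to $t<t_\nu$. Set
\[
J_\nu=[t_\nu,t_\nu+\varrho_i^2/m_i^2)\cap[0,\theta),\quad I_\nu=[t_\nu,t_\nu+\varrho_i^2/m_i],\quad\delta_\nu=Cm_i^3e^{-cm_i}.
\]
For fixed $i$, a given $t$ lies in at most $m_i+1$ intervals $I_\nu$. On the support of $\psi_\nu$ we have $H\le e^{\mu^2t-m_i/2}$. Also $m_i\asymp2^j\mu$ in the $j$th shell. Summing over the shells gives, for some $c_1>0$ and all large $\mu$,
\begin{equation}\label{eq:sums}
\sum_\nu\delta_\nu\chi_{I_\nu}(t)\le e^{-3c_1\mu},\qquad\sum_\nu\|\psi_\nu(t)\|_{C^2}\le\tfrac14e^{\mu^2t}.
\end{equation}

\emph{Step 2: a fixed point.} For an adapted scalar process $\varsigma$, define
\begin{gather*}
X_\nu(t)=X_\nu(0)+\int_0^t\chi_{J_\nu}\varsigma\,dw,\qquad U=\sum_\nu\delta_\nu\chi_{I_\nu}|X_\nu|,\\
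V(t)=U(t)+\int_0^te^{-\mu^2(t-s)}U(s)\,ds .
\end{gather*}
Here $X_\nu(0)=1$ for $\nu=(0,0)$, and $X_\nu(0)=0$ otherwise. Use the norm $\sup_t\ms{\varsigma(t)}$. By \eqref{eq:sums} and $|J_\nu|\le1$, the map $\varsigma\mapsto e^{2c_1\mu}V$ has Lipschitz constant at most $2e^{-c_1\mu}\le1/2$. The image of zero has norm at most $1/2$. Hence the map has a fixed point $\varsigma\ge0$, for which $\ms\varsigma\le1$ and $\ms{X_\nu}\le2$. Put
\[
z=\sum_\nu X_\nu\psi_\nu,\qquad Z=\varsigma\sum_\nu\chi_{J_\nu}\psi_\nu,\qquad f=\sum_\nu X_\nu(\partial_t+\Delta)\psi_\nu .
\]
If $t_\nu>0$, then $X_\nu=0$ up to time $t_\nu$, so $X_\nu\psi_\nu$ has no jump. The series converge by \eqref{eq:sums}, and It\^o's product rule gives the equation. Moreover,
\begin{equation}\label{eq:dom}
|f|\le UH,\qquad Z\ge\varsigma H=e^{2c_1\mu}VH\quad\text{for }t<\theta ,
\end{equation}
where the first bound holds for all $t$. This proves (a), (b) and (c). The function $\phi=\psi_{(0,0)}(0)$ is at least $e^{-2\mu}$ on $B(0,1/\mu)$, so $\int\phi\ge e^{-3\mu}$.

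\emph{Step 3: divergence form.} Choose $\kappa\in(0,1)$ with $(1-\kappa^2)^{-1}\le1+c_1/2$, and $\zeta\in C_c^\infty(B(0,\kappa))$ with $\int\zeta=1$. Then
\begin{equation}\label{eq:mono}
H(t,x')\le e^{c_1\mu/2}H(t,x)\qquad\text{if }|x|\le\max\{|x'|,\kappa\}.
\end{equation}
Let $A(t)=\int_0^t\int_Bf\,dx\,ds$, so that $|A(t)|\le CV(t)H(t,0)$. Let $\pi(t)$ equal one on $[0,\theta]$, vanish on $[\theta+1,\infty)$, and be affine in between. The fields
\[
\tilde z=z-\pi A\zeta,\qquad\tilde f=f-(\pi A)'\zeta-\pi A\Delta\zeta
\]
satisfy the equation with the same $Z$. They obey (b). They also obey (a), because $\ms z\le\frac12e^{\mu^2t}$ and $\ms V\le e^{-2c_1\mu}$.

For $t<\theta$ we have $\tilde f=\dv F$ with $F=\mathcal Bf-A\nabla\zeta$, where $\mathcal B$ is the operator \eqref{eq:bog}. The bound and support of its kernel, with \eqref{eq:dom} and \eqref{eq:mono}, give
\[
|F|\le Ce^{c_1\mu/2}VH\le e^{-c_1\mu}Z .\qedhere
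\]
\end{proof}

\subsection{Construction of the time set and the coefficients}

\begin{proof}[Proof of Proposition \ref{prop:neg}]
Constants may now depend on $D$ and $\e$. Let $r_k=2^{-k}$, with $k$ always large. If \eqref{eq:testC} fails, put $\mu_k=2k/c_1$ and use (c). Otherwise, let $\mu_k$ be a large constant with $e^{-c_1\mu_k}\le\e$ and use (c$'$).

\emph{Step 1: the scales.} Set
\[
\lambda_k=\mu_k^2/r_k^2,\qquad L_k=\min\{L(4r_k),8^k\}.
\]
In either case $\sum L_k/\lambda_k=\infty$. The interior ball condition provides balls $B_k=B(x_k,r_k)\subset D$, at distance at least $r_k$ from $\partial D$, with $|G\cap B_k|\le e^{-L_k}$.

Discard the indices with $L_k<3^k$, whose contribution to the series is finite. Among the others choose $k_1<k_2<\cdots$, letting $k_{i+1}$ be the first index with $L_{k_{i+1}}\ge2L_{k_i}$. Since $\lambda_{k+1}\ge4\lambda_k$, the terms skipped between $k_i$ and $k_{i+1}$ add up to at most $L_{k_i}/\lambda_{k_i}$. Thus
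\begin{equation}\label{eq:div}
\sum_i\tau_{k_i}=\infty,\qquad\text{where }\tau_k=L_k/(10\lambda_k).
\end{equation}

\emph{Step 2: one stage.} Let $k=k_i$ and $k'=k_{i+1}$. Stage $i$, started at a time $s$, consists of a \emph{stay} $[s,s+\tau_k]$ followed by a \emph{gap} $(s+\tau_k,s')$ of length $r_k$.

Apply Lemma \ref{lem:ball} with $\mu=\mu_k$, $\theta=\tau_k/r_k^2$ and the Wiener process $(w(s+r_k^2\,\cdot)-w(s))/r_k$. Transfer the fields to $B_k$ by parabolic scaling, which multiplies $Z,F$ by $r_k^{-1}$ and $f$ by $r_k^{-2}$. Denote the scaled initial datum by $\phi_k$.

During the stay, put $a=-f/Z$, $\sigma=0$ in case (c), and $a=0$, $\sigma=-F/Z$ in case (c$'$), with $0/0=0$. In the first case $|a|\le2^ke^{-2k}\le\e$, and in the second $|\sigma|\le\e$. Equation \eqref{eq:adj} holds there, and
\[
\ms{z(t,x)}\le e^{L_k/10}\chi_{B_k}(x).
\]

During the gap, put $\Xi(t)=\sup_x|f(t,x)|$ and $v(t)=S(s'-t)\phi_{k'}$. Both $\Xi$ and $z$ vanish after the time $s+\tau_k+r_k^2$. Until that time, (a) and \eqref{eq:lower} give
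\[
\ms{\Xi(t)}\le r_k^{-2}e^{L_k/10+\mu_k^2},\qquad v(t)\ge v_*:=c\,r_kr_{k'}^{d+1}e^{-3\mu_{k'}-C/r_k}\quad\text{on }B_k .
\]
On the gap, replace $(z,0)$ by
\[
\Big(z+Xv,\ \frac{\Xi v}{\e v_*}\Big),\qquad X(t)=\frac1{\e v_*}\int_{s+\tau_k}^t\Xi\,dw .
\]
Since $v_t+\Delta v=0$, the source $f$ is unchanged, and now $|f|\le\e Z$. So \eqref{eq:adj} holds on the gap with $a=-f/Z$ and $\sigma=0$. The stage leads from $\phi_{k_i}$ to $Y_i\phi_{k_{i+1}}$, where $Y_i=X(s')$ satisfies
\[
\ms{Y_i}\le\exp\big(L_{k_i}/10+C2^{k_{i+1}}\big).
\]
All these objects depend only on the increments of $w$ during the stage.

\emph{Step 3: a sequence of stages.} Given a large $n$, start at $t_*=\e/2$ and perform the stages $n,n+1,\dots$ consecutively. Multiply the solution of stage $i$ by $Y_n\cdots Y_{i-1}$, keeping its coefficients. By \eqref{eq:div}, finitely many stages reach $T$. We obtain a solution $z^n$ on $[t_*,T]$, with coefficients $a^n,\sigma^n$. By independence and the doubling of $L_{k_i}$, during the stay of stage $i$ we have
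\[
\ms{z^n(t,x)}\le\exp\big(L_{k_i}/5+2C2^{k_i}\big)\chi_{B_{k_i}}(x)\le e^{L_{k_i}/4}\chi_{B_{k_i}}(x).
\]
Hence, during every stay,
\begin{equation}\label{eq:tiny}
\E\int_Gz^n(t,x)^2dx\le e^{-L_{k_i}/2}\le\exp(-3^{k_n}/2).
\end{equation}

\emph{Step 4: one set and one equation.} Let $E$ be $[t_*,T]$ with the gaps of all the $z^n$, $n\ge n_0$, removed. Their total length is at most $\sum_{n\ge n_0}\sum_{i\ge n}2^{-k_i}$, which is less than $\e/2$ for large $n_0$.

Choose disjoint events $\Omega_n\in\cF_{t_*}$ with $\bP(\Omega_n)=2^{-n}$. Define $(a,\sigma)=0$ before $t_*$, and $(a,\sigma)=\sum_{n\ge n_0}\chi_{\Omega_n}(a^n,\sigma^n)$ afterwards. For these coefficients,
\[
z_n(t)=\begin{cases}\bP(\Omega_n|\cF_t)\,S(t_*-t)\phi_{k_n},&t\le t_*,\\ \chi_{\Omega_n}z^n(t),&t\ge t_*,\end{cases}
\]
solves \eqref{eq:adj} and satisfies the final bound of \eqref{eq:tiny} for all $t\in E$. On the other hand, \eqref{eq:lower} gives
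\[
\|z_n(0)\|=2^{-n}\|S(t_*)\phi_{k_n}\|\ge e^{-Ck_n}.
\]
Multiplying $z_n$ by $T^{-1/2}\exp(3^{k_n}/4)$ finishes the proof.
\end{proof}

\appendix
\section{Appendix}

\emph{Spectral inequality.} Let $\cE_\lambda$ be the spectral projection of the Dirichlet operator $-\Delta$ onto $[0,\lambda]$. If $G\subset D$ and $|G|\ge m>0$, then
\begin{equation}\label{eq:spec}
\|\cE_\lambda g\|\le Ne^{N\sqrt\lambda}\|\cE_\lambda g\|_{L^1(G)},\qquad N=N(D,m).
\end{equation}
This is \cite[Theorem 5]{AEWZ}, applied in an interior ball that contains a fixed portion of $G$.

\emph{Heat kernel.} Let $\Gamma_s(x)=s^{-d/2}e^{-|x|^2/(C_Ds)}$ with $C_D$ large. For $0<s\le1$, the kernel $p_s$ of $S(s)$ satisfies
\begin{gather}
p_s(x,x')+\sqrt s\,|\nabla_xp_s(x,x')|\le C\,\Gamma_s(x-x'),\label{eq:gauss}\\
p_s(x,x')\ge c\operatorname{dist}(x,\partial D)\operatorname{dist}(x',\partial D)\,e^{-C/s}.\label{eq:lower}
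\end{gather}
These follow from the two-sided bounds in \cite{Zh,CKP} and the interior gradient estimate. In convolutions, functions on $D$ are extended by zero.

\emph{Square functions.} Let $1<q\le2$, and let $\cM$ be the Hardy--Littlewood maximal operator. Then
\begin{gather}
\Big\|\Big(\int_J(\cM g(s))^2ds\Big)^{1/2}\Big\|_{L^q}\le C\Big\|\Big(\int_J|g(s)|^2ds\Big)^{1/2}\Big\|_{L^q},\label{eq:FS}\\
\Big\|\Big(\int_0^\infty|\nabla S(s)g|^2ds\Big)^{1/2}\Big\|_{L^q(D)}\le C\|g\|_{L^q(D)}.\label{eq:LP}
\end{gather}
The first is the Fefferman--Stein inequality \cite{FS}. The second follows by Stein's argument \cite{St}. For $g\ge0$ and $v=S(s)g$, one has
\[
q(q-1)\iint v^{q-2}|\nabla v|^2dx\,ds\le\|g\|_{L^q}^q,\qquad v\le C\cM g,
\]
and H\"older's inequality gives the claim. By the Marcinkiewicz--Zygmund argument with Gaussian sums, \eqref{eq:LP} extends to functions $g$ with values in a Hilbert space.

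\emph{Propagation of smallness.} There are absolute constants $C$ and $\vartheta\in(0,1)$ with the following property. If $F$ is holomorphic and $|F|\le1$ in the disc $|\tau|<3/4$, and $\Sigma\subset[0,1/2]$ has $|\Sigma|\ge1/4$, then
\begin{equation}\label{eq:small}
\sup_{|\tau|\le1/2}|F(\tau)|\le C\Big(\int_\Sigma|F|\Big)^\vartheta .
\end{equation}
This is the two-constants theorem \cite{Ra}. Indeed, $|F|\le8\int_\Sigma|F|$ on a compact subset of $[0,1/2]$ of length at least $1/8$, hence of capacity at least $1/32$.

\emph{Bogovski\u{\i}'s formula} \cite[Section III.3]{Ga}. Let $\zeta\in C_c^\infty(B)$ have integral one. For bounded $f$ vanishing outside $B$, the field
\begin{equation}\label{eq:bog}
\mathcal Bf(x)=\int_Bf(x')(x-x')\int_1^\infty\zeta\big(x'+s(x-x')\big)s^{d-1}ds\,dx'
\end{equation}
satisfies $\dv\mathcal Bf=f-\zeta\int f$ in $\R^d$. Its kernel is bounded by $C|x-x'|^{1-d}$. It vanishes unless $x$ lies on a segment joining $x'$ to the support of $\zeta$.

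\end{document}
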